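\documentclass[12pt]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\title{Hybridizing General Experimental Designs by Leaving Out a Small Fraction of the Subjects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when several two-arm experimental designs can be merged into one that is nearly as good as the best of them for every response. We assume an additive treatment effect and designs that are symmetric in the two arms. The answer is governed by a design's entropy deficit, the amount by which its entropy falls short of that of $N$ coin flips. If the deficits of any number of designs sum to at most $c_0\eps^5N$, with $c_0$ a small universal constant, then there is a hybrid whose mean squared error is at most $1+\eps$ times the smallest of theirs for every response vector. It leaves out at most $\eps N$ of the $N$ subjects on average. The hybrid can also keep any given matched pairs, at the cost of a factor of two that cannot be improved. For iid subjects no entropy condition is needed. Arbitrary designs for sample sizes $n_1,\ldots,n_K$ can be hybridized in the same sense, with each error multiplied by its sample size, once $\sum_k n_k\le c_0\eps^5N$, provided each $N/n_k$ is a power of two and $n_k\ge(\log_2N)^2$. The linear dependence on the total deficit and on the total sample size is optimal in the worst case. If every subject must be assigned, hybridizing two designs can require exponentially many subjects. The construction is explicit but not computationally efficient.
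\end{abstract}

\section{Introduction}\label{sec:intro}

We study a two-arm experiment with an additive treatment effect in which the covariates of all $N$ subjects are seen before anyone is assigned. The best design depends on the unknown response model. Imbalance optimization suits a linear response, matching suits a rough one and kernel methods suit a smooth one. An analyst who is unsure of the model can fit several, but an experiment is run only once. Choosing among designs at random gives the average of their errors, when one would like the minimum.

\citet{KAK20}, henceforth KAK20, proposed a \emph{hybrid}. They match the subjects in pairs and then optimize imbalance over the assignments that keep those pairs. They derived its imbalance rate for one uniform covariate and found by simulation that it does as well as the better of its two \emph{parents}. Their construction depends on the particular form of those parents. It raises a general question: which designs have a hybrid that is nearly as good as the best parent for every response?

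Our contribution is an answer for designs that are symmetric in the two arms, when the hybrid may leave a small fraction of the subjects out of the experiment.

\begin{enumerate}
\item \emph{Entropy deficits add.} Any parents whose entropy deficits sum to $o(N)$ have a hybrid that leaves out $o(N)$ subjects on average. Its mean squared error (MSE) is at most $1+o(1)$ times that of the best parent, uniformly over all response vectors and with no additive remainder. A similar comparison holds for every convex measure of imbalance (Theorems~\ref{thm:convex} and~\ref{thm:mse}).
\item \emph{Matching costs a factor of two.} The hybrid can be made to keep any given pairs. Its MSE is then at most $1+o(1)$ times that of matching and at most $2+o(1)$ times that of every other parent (Theorems~\ref{thm:pairs} and~\ref{thm:mse}).
\item \emph{Sample sizes add.} For iid subjects, arbitrary designs for sample sizes $n_1,\ldots,n_K$ have a hybrid on order $\sum_kn_k$ subjects, under mild conditions on the sizes. Here each MSE is multiplied by its sample size before comparing. The parents may even be deterministic up to the labels of the arms (Theorem~\ref{thm:iid}).
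\end{enumerate}

Section~\ref{sec:sharp} shows that the order of the total deficit, the factor of two and the order of the total sample size cannot be improved in general.

To illustrate, Table~\ref{tab:deficits} lists the deficits of common designs. Rerandomization and greedy switching have small deficits, so versions of them built on entirely different criteria can be hybridized directly. A single optimal assignment has the largest possible deficit. However, we prove that any design loses only about $n$ bits in total when it is run on $2^j$ random blocks of size $n$. This is the last row of the table, and it is what brings arbitrary designs within reach.

\begin{table}[h]
\centering
\begin{tabular}{l|l}
Design & Entropy deficit is at most \\ \hline
Balanced complete randomization (BCRD) & $\frac12\log(2N)$ \\
Rerandomization keeping a fraction $\alpha$ of BCRD & $\frac12\log(2N)+\log(1/\alpha)$ \\
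BCRD with $\tau N\le N/2$ entries switched on average & $\frac12\log(2N)+Nh(\tau)$ \\
Matched pairs (M) & $\frac N2\log2$ \\
One optimal assignment and its mirror image & $(N-1)\log2$ \\
Any design run on $2^j$ random blocks of size $n$ & $n\log2+\frac j4\log(2N)$
\end{tabular}
\caption{Entropy deficits, in nats. Here $h$ is the binary entropy function.}
\label{tab:deficits}
\end{table}

Leaving subjects out is essential, because of parity. Suppose two covariates each take the values 1 and 3. With an even number of subjects, either covariate can almost always be balanced exactly. They cannot both be balanced exactly if they differ for an odd number of subjects. Proposition~\ref{prop:iid} turns this into an exponential lower bound for hybrids that assign everyone.

\section{Methodology}

\subsection{Setup and Assumptions}

An \emph{assignment} is a vector $w\in\{-1,0,+1\}^N$, where $+1$ is treatment, $-1$ is control and $0$ means that the subject is left out. We write $Z=N-\|w\|^2$ for the number left out. A \emph{design} is a distribution on assignments with the \emph{mirror property}: $w$ and $-w$ are equally likely. A design is \emph{full} if $Z=0$ always. The parents $D_1,\ldots,D_K$ are full designs, and $a_k$ denotes a draw from $D_k$. A vector of $N$ independent fair signs is denoted by $u$.

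The responses are $y_i=\mu_i+\beta w_i$. The vector $\mu\in\reals^N$ is arbitrary and includes noise and the effects of unobserved covariates. Until Section~\ref{sec:random} it is fixed, so that only the assignment is random. For a design with $w\neq0$ always, the estimator and its error are
\[
\hat\beta=\frac{w^\top y}{\|w\|^2},\qquad \MSE_D(\mu)=\E(\hat\beta-\beta)^2=\E\,\frac{(w^\top\mu)^2}{\|w\|^4}.
\]
When the arms have equal sizes, $\hat\beta$ is half the difference in means, as in KAK20.

We write $w\preceq x$ if $\E\ell(w)\le\E\ell(x)$ for every convex $\ell:\reals^N\to(-\infty,\infty]$. This is the \emph{convex order}. The relation $w\preceq\kappa a$ compares all the usual criteria at once. It gives $\E(w^\top\mu)^2\le\kappa^2\E(a^\top\mu)^2$ for every $\mu$. It bounds the expected Mahalanobis, kernel and Wasserstein imbalances. It also passes on hard constraints: if $a$ always lies in a convex set $C$, then $w$ always lies in $\kappa C$. In particular, $w$ has equal arms if $a$ does.

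Logarithms are natural unless marked. We write $H$ for entropy, $I$ for mutual information, $\KL$ for relative entropy and $h$ for binary entropy. The \emph{entropy deficit} of a distribution $D$ on $\{\pm1\}^N$ is
\[
\Delta(D)=N\log2-H(D),\qquad\text{and we put}\qquad \Delta=\sum_{k=1}^K\Delta(D_k).
\]
For $a\sim D$ let $m_i(a)$ be the conditional mean of the $i$th entry given the earlier entries. A sign with mean $m$ has relative entropy between $m^2/2$ and $m^2$ from a fair sign. The chain rule therefore gives
\begin{equation}\label{eq:drift}
\sum_i\E\, m_i(a)^2\le2\Delta(D).
\end{equation}
If two random sign vectors $a,a'$ differ in at most $\tau N\le N/2$ entries on average, then the set where they differ has entropy at most $Nh(\tau)$. Hence
\begin{equation}\label{eq:switch}
|H(a)-H(a')|\le Nh(\tau).
\end{equation}
The first five rows of Table~\ref{tab:deficits} follow from \eqref{eq:switch} and from counting, using $\binom N{N/2}\ge2^N/\sqrt{2N}$.

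\subsection{Previous Literature}

Two lines of work are relevant. The first combines particular designs. Its ingredients include matching \citep{Greevy}, rerandomization \citep{MR}, exact optimization \citep{Kallus} and greedy pair switching \citep{KAK19}. The last makes only $O_p(\sqrt N)$ switches under its authors' assumptions, so its deficit is $o(N)$. Besides KAK20, stratification has been combined with rerandomization by \citet{WWL} and \citet{Cyt24}.

The strongest guarantees we know in this line come from the Gram--Schmidt walk. \citet{HSSZ} bound its MSE by a ridge regression loss. \citet{Cyt26} uses kernel versions to adapt to Sobolev smoothness up to logarithmic factors, and combines them with matching. These designs are fast and assign every subject, which ours do not. On the other hand, their bounds concern a chosen set of features and contain an additive ridge penalty. They do not compare the design with an arbitrary competitor, and they do not reach imbalances as small as the $O_p(N^{-4})$ of KAK20.

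The second line concerns satisfying several convex constraints together. For a Gaussian vector, symmetric convex constraints are positively correlated \citep{Royen}. A recent preprint \citep{COM}, which is the closest to ours in spirit, proves subadditivity results for convex-order minorants in the Gaussian setting. It applies them to partial colorings whose uncolored entries may be fractional. Our entries must lie in $\{-1,0,1\}$, and the parents may impose exact arithmetic constraints.

We borrow several ideas. Taking half the difference of two nearly opposite sign vectors that share a short description is the partial coloring method of \citet{Beck} and \citet{Spencer}. We find the opposite vectors with the coupling of \citet{Marton}. Adding several draws from a large subset of the cube to a given vector is a device used for subset sums by \citet{NPSW} and \citet{JSS}; see also \citet{Li}. Lemma~\ref{lem:hyper} adapts the two-point proof of hypercontractivity \citep{Bonami}, and Lemma~\ref{lem:split} resembles the doubling arguments of information theory \citep{GN}. The new ingredients are the encoding analyzed in Lemma~\ref{lem:code}, whose cost is linear in the deficit, and the entropy bound of Lemma~\ref{lem:split}.

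\subsection{Our Algorithms}\label{sec:alg}

The idea is easiest to see for parents that, like greedy switching, make a few changes to a random starting vector. Record the changes each parent makes. This record is short, so many starting vectors share it, and among them are two nearly opposite vectors $u$ and $v$. In $(u-v)/2$ the changes cancel. This vector is therefore half the difference of two outputs of each parent, and it has few zeros.

A parent with deficit $\Delta(D)$ may need on the order of $\sqrt{N\Delta(D)}$ changes, so this record is too expensive when there are many parents. Our algorithm replaces it with a noisy code. Fix an integer $L\ge1$ and put
\[
J=L+1,\qquad \kappa=1+2/L.
\]

\textbf{Step 1: encode.} Draw $u$. For one parent $D$, build $J+1$ sign vectors $a^0,\ldots,a^J$ entry by entry. At step $i$ let $m^l=m_i(a^l)$, let $*$ be the first index $l$ maximizing $|m^l|$, and put
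\[
A=\sum_{l\ne*}|m^l|,\qquad \bar m=\sum_{l\ne *}m^l.
\]
If $A>1/2$, the step is \emph{exceptional}. Draw the signs $a^l_i$ independently with means $m^l$, ignoring $u$.

If $A\le1/2$, the step is \emph{regular}. Draw $a^*_i$ with mean $m^*$, independently of the rest. Set the other $J$ signs equal to $u_i$ and then reverse at most one of them, with
\begin{equation}\label{eq:reverse}
\Prob(\text{reverse sign }l)=\frac{1-A}{2J}+\frac{|m^l|-u_im^l}2\ge\frac1{4J},\qquad
\Prob(\text{reverse none})=\frac{1+u_i\bar m}2\ge\frac14 .
\end{equation}
These probabilities sum to one. The \emph{code} of $u$ for this parent is $L^{-1}\sum_{l=0}^Ja^l-u$. Do this for every parent, independently given $u$. Call the codes $c_1,\ldots,c_K$ and their collection $c$.

\textbf{Step 2: draw two opposite vectors.} Let $\pi$ be the conditional distribution of $u$ given $c$. A vector $g$ of fair signs can be turned into a draw from $\pi$ as follows. Copy $g$ entry by entry. When $g_i$ has the sign opposite to the current conditional mean $m_i$ of $\pi$, reverse it with probability $|m_i|$. Draw a fresh $g$ and apply this procedure to $g$ and to $-g$, independently given $g$. Replace $u$ by the first output and call the second $v$. The joint distribution of $(u,c)$ is unchanged.

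\textbf{Step 3: assign.} Output $w=(u-v)/2$.

To keep matched pairs, we will run Step 2 on the orientations of the pairs. To include a parent with a large deficit, we will first run it on random blocks.

\subsection{Theoretical Investigation of the Hybrids}

\subsubsection{Information in the Codes}

Consider Step 1 for one parent $D$. Let $\mathcal F_i$ be generated by the first $i$ entries of $u,a^0,\ldots,a^J$. The sign $u_i$ is fair given $\mathcal F_{i-1}$. Averaging \eqref{eq:reverse} over it gives $\E[a^l_i\mid\mathcal F_{i-1}]=m^l$ for $l\ne*$ in a regular step. In all other cases this holds by definition. Thus \emph{each $a^l$ has distribution $D$}.

These copies agree in most entries when $L$ is large. Nevertheless, a rare event seldom happens to two of them together.

\begin{lemma}\label{lem:hyper}
Let $q=2-1/(32J)$. For $l\ne l'$ and nonnegative functions $f,g$,
\[
\E\, f(a^l)g(a^{l'})\le\|f\|_{L^q(D)}\|g\|_{L^q(D)}.
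\]
\end{lemma}

\begin{proof}
We first prove the same inequality for the two signs $a^l_i,a^{l'}_i$ given $\mathcal F_{i-1}$, with norms taken under their conditional distributions. If the step is exceptional or $*\in\{l,l'\}$, the signs are independent and the claim is clear.

Otherwise each sign takes each value with probability at least $1/4$. By \eqref{eq:reverse}, each of the two unequal outcomes has probability at least $\theta:=1/(4J)$, and each of the two equal outcomes has probability at least $1/8\ge\theta$. The joint distribution is thus a mixture that puts weight $\theta$ on the independent coupling and weight $1-\theta$ on another coupling of the same marginals. Writing $\sigma_f,\sigma_g$ for the standard deviations, Cauchy--Schwarz gives
\[
\E fg\le\E f\,\E g+(1-\theta)\sigma_f\sigma_g\le\big(\|f\|_2^2-\theta\sigma_f^2\big)^{1/2}\big(\|g\|_2^2-\theta\sigma_g^2\big)^{1/2}.
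\]
We may assume $\max f=1$. For $1\le p\le2$ we then have $1/4\le\E f^p\le1$ and $\Var(f^p)\le p^2\sigma_f^2$. Using $\log x\le x-1$,
\[
\frac{d}{dp}\|f\|_p^2=\frac2{p^2}\|f\|_p^{2-p}\,\E\Big[f^p\log\frac{f^p}{\E f^p}\Big]\le\frac2{p^2}\,\frac{\Var(f^p)}{\E f^p}\le8\sigma_f^2 .
\]
Since $8(2-q)=\theta$, integrating over $[q,2]$ gives $\|f\|_2^2-\theta\sigma_f^2\le\|f\|_q^2$. The same holds for $g$, which proves the one-step inequality.

For functions of whole vectors, let $f_i^q$ be the conditional expectation of $f^q$ under $D$ given the first $i$ entries, and define $g_i$ likewise. The one-step inequality says that $f_i(a^l)g_i(a^{l'})$ is a supermartingale with respect to $(\mathcal F_i)$. Comparing $i=N$ with $i=0$ proves the lemma.
\end{proof}

\begin{lemma}\label{lem:code}
We have $u+c_k\preceq\kappa a_k$ for every $k$, and
\[
I(u;c)\le I_L:=200(L+2)^3\Delta .
\]
\end{lemma}

\begin{proof}
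The vector $u+c_k$ is the average of the $L+2$ vectors $\kappa a^l$, each distributed as $\kappa a_k$. Jensen's inequality gives the first claim. The codes are independent given $u$, so $I(u;c)\le\sum_kI(u;c_k)$. It is therefore enough to treat one parent $D$. Let $z=\sum_la^l-Lu$, which is $L$ times its code.

\emph{Exceptional steps are rare.} Fix $i$. Let $s_i=\E\,m_i(a)^2$ and let $\rho_i$ be the probability that step $i$ is exceptional. Put $W=\sum_{l\ne l'}|m^l||m^{l'}|$, a sum over all $J(J+1)$ ordered pairs. Since $|m^l|^2\le|m^l||m^*|$, we have $A^2\le W$. Apply Lemma~\ref{lem:hyper} with $f=g=|m_i|^{2/q}$. It shows that every term of $W$ has $L^{2/q}$ norm at most $s_i$, so
\[
\E A^2\le\|W\|_{2/q}\le J(J+1)s_i .
\]
An exceptional step has $4W>1$. With $\gamma=1-q/2=1/(64J)$, Markov's inequality yields
\begin{equation}\label{eq:rho}
\rho_i^{1-\gamma}\le4J(J+1)s_i .
\end{equation}

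\emph{The cost of one step.} The entry $z_i$ is one of the $2J+1$ even integers in $[-2J,2J]$. Let $U$ be the uniform distribution on these, and let $Q$ be the distribution of a sum of two independent fair signs. Put $Q_i=(1-\rho_i)Q+\rho_iU$. Let $P_i$ be the distribution of $z_i$ given $u$ and $\mathcal F_{i-1}$. The information $I(u;z)$ is at most the expected relative entropy of $z$ given $u$ from the fixed product $\prod_iQ_i$. The chain rule and convexity of relative entropy then give
\[
I(u;z)\le\sum_i\E\,\KL(P_i\,\|\,Q_i).
\]
In a regular step, $z_i=a_i^*+u_i$ if no sign is reversed, and $z_i=a^*_i-u_i$ otherwise. By \eqref{eq:reverse}, for either value of $u_i$, this is a sum of two independent signs with means $m^*$ and $\bar m$. Hence
\[
\KL(P_i\,\|\,Q_i)\le(m^*)^2+A^2+\log\frac1{1-\rho_i}.
\]
In an exceptional step, $\KL(P_i\,\|\,Q_i)\le\log((2J+1)/\rho_i)$. Since $\E(m^*)^2\le(J+1)s_i$, we obtain
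\[
\E\,\KL(P_i\,\|\,Q_i)\le(J+1)^2s_i+h(\rho_i)+\rho_i\log(2J+1).
\]
Now $h(\rho)\le\rho+\rho\log(1/\rho)$ and $\log(1/\rho)\le\rho^{-\gamma}/(e\gamma)$. As $J\ge2$, the last two terms total at most
\[
\rho_i^{1-\gamma}\big(64J/e+1+\log(2J+1)\big)\le25J\rho_i^{1-\gamma}\le100J^2(J+1)s_i,
\]
by \eqref{eq:rho}. So step $i$ costs at most $100(J+1)^3s_i$. Summing over $i$ with \eqref{eq:drift} completes the proof.
\end{proof}

We next analyze Step 2, in a form that allows part of $u$ to be held fixed.

\begin{lemma}\label{lem:opposite}
Suppose $u$ is in one-to-one correspondence with a pair $(V,t)$, where given $V$ the vector $t$ is uniform on $\{\pm1\}^d$ with $d=d(V)$. Then there is a vector $t'$ such that $(t,t')$ is exchangeable given $(c,V)$ and
\[
\E\,\#\{j:t_j=t'_j\}\le\sqrt{2I_L\,\E d}.
\]
If $v$ corresponds to $(V,t')$, then $(u-v)/2\preceq u$ and $(u-v)/2\preceq\kappa a_k$ for every $k$.
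\end{lemma}

\begin{proof}
Let $\pi$ be the distribution of $t$ given $(c,V)$, with deficit $\Delta(\pi)=d\log2-H(\pi)$. Then $\E\Delta(\pi)=I(t;c\mid V)\le I(u;c)\le I_L$. Generate $t$ from $g$ and $t'$ from $-g$ as in Step 2. The pair is exchangeable because $g$ and $-g$ have the same distribution.

Given $(c,V)$, each of the two runs reverses $\frac12\sum_j\E|m_j|\le\sqrt{d\Delta(\pi)/2}$ entries on average, by \eqref{eq:drift}. The event $t_j=t'_j$ requires a reversal at $j$ in one of the runs. The expected number of such $j$ is thus at most $\E\sqrt{2d\Delta(\pi)}\le\sqrt{2I_L\E d}$.

Finally, $(v,c)$ has the same distribution as $(u,c)$, and
\[
\frac{u-v}2=\frac12(u+c_k)+\frac12\big(-(v+c_k)\big).
\]
Both $u+c_k$ and $-(v+c_k)$ are $\preceq\kappa a_k$, by Lemma~\ref{lem:code} and the mirror property. By convexity, so is their average. In the same way $(u-v)/2\preceq u$, because $-v$ is uniform.
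\end{proof}

\subsubsection{Imbalance and Mean Squared Error}

\begin{theorem}\label{thm:convex}
Let $D_1,\ldots,D_K$ be any full designs on $N$ subjects, with total deficit $\Delta$.
\begin{enumerate}
\item[(a)] For every integer $L\ge1$ there is a design such that
\[
w\preceq u,\qquad w\preceq(1+2/L)\,a_k\ \text{ for all }k,\qquad \E Z\le20(L+2)^{3/2}\sqrt{N\Delta}.
\]
\item[(b)] If $0<\Delta\le N/4$, there is a design with $\E Z\le21600\,\Delta$ such that, for all $\mu$,
\[
\E(w^\top\mu)^2\le9\,\big\lceil\log_2\log_2(N/\Delta)\big\rceil\,\min_k\E(a_k^\top\mu)^2 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), apply Lemma~\ref{lem:opposite} with $V$ constant and $t=u$, and set $w=(u-v)/2$. Exchangeability gives the mirror property.

For (b), take $L=1$, so that $\kappa=3$ and $I_1=5400\Delta$. We proceed in rounds. In each round draw a fresh $(u,c)$. Let $t$ be the part of $u$ on the subjects not yet assigned and let $V$ be the rest. Then $(u-v)/2$ is supported on the unassigned subjects. Given the earlier rounds it is symmetric and $\preceq3a_k$. The sum $w$ of $j$ rounds is therefore a design with $\E(w^\top\mu)^2\le9j\,\E(a_k^\top\mu)^2$.

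Let $Z_j$ be the number unassigned after $j$ rounds. Lemma~\ref{lem:opposite} and Jensen's inequality give $\E Z_{j+1}\le\sqrt{2I_1\E Z_j}$, so $\E Z_j\le2I_1\big(N/(2I_1)\big)^{2^{-j}}$. For $j=\lceil\log_2\log_2(N/\Delta)\rceil$ this is at most $4I_1$.
\end{proof}

The relation $w\preceq u$ in (a) protects against unobserved covariates. In particular, the largest eigenvalue of the covariance matrix of $w$, which is the accidental bias criterion of \citet{Efron}, is at most one.

Now let $N$ be even and fix any partition of the subjects into pairs $\{r_j,s_j\}$. Let $b_j$ be the vector with $+1$ at $r_j$, $-1$ at $s_j$ and zeros elsewhere. The matched design M draws $a_M=\sum_jt_jb_j$ with independent fair signs $t_j$. A design \emph{keeps the pairs} if $w_{r_j}=-w_{s_j}$ always, so that each pair is either split between the arms or left out. The parents need not have any relation to the pairs.

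\begin{theorem}\label{thm:pairs}
For any full designs $D_1,\ldots,D_K$, any pairs and any integer $L\ge1$, there is a design that keeps the pairs, has $\E Z\le40(L+2)^{3/2}\sqrt{N\Delta}$, and satisfies
\[
w\preceq a_M,\qquad w\preceq2\kappa a_k,\qquad \E(w^\top\mu)^2\le2\kappa^2\,\E(a_k^\top\mu)^2
\]
for all $k$ and $\mu$, where $\kappa=1+2/L$.
\end{theorem}

\begin{proof}
Let $S(u)$ be the set of pairs whose two signs differ in $u$. It is a uniformly random set of pairs, with mean size $N/4$. Let $V$ consist of $S(u)$ and the values of $u$ on the other pairs, and let $t=(u_{r_j})_{j\in S(u)}$. Lemma~\ref{lem:opposite} gives a vector
\[
w'=\tfrac12\sum_{j\in S(u)}(t_j-t'_j)b_j\preceq\kappa a_k .
\]
On average it vanishes on at most $\sqrt{I_LN/2}$ pairs of $S(u)$. Let $\Gamma_S$ be its distribution given $S(u)=S$. By exchangeability, $\Gamma_S$ has the mirror property.

Draw a uniformly random set of pairs $S$. Given $S$, draw $w'\sim\Gamma_S$ and $w''\sim\Gamma_{S^c}$ independently, and put $w=w'+w''$. The two terms have disjoint supports, so $w$ is an assignment that keeps the pairs. They have the same marginal distribution, because $S^c$ is also uniform. Hence $w\preceq2\kappa a_k$ and $\E Z\le4\sqrt{I_LN/2}$, which is the stated bound.

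Given $S$, the two terms are independent and centered, so $\E(w^\top\mu)^2=2\E(w'^\top\mu)^2$. Also, given $S$, we have $w=\frac12\sum_j(t_j-t_j')b_j$ with the sum now over all pairs, and each of $t,t'$ is uniform on $\{\pm1\}^{N/2}$. So $w$ is an average of two draws from M, and $w\preceq a_M$.
\end{proof}

These results give an oracle inequality for the estimator. Throughout, $c_0=10^{-9}$; we have not tried to optimize it.

\begin{theorem}\label{thm:mse}
Let $0<\eps\le1$ and let $D_1,\ldots,D_K$ be full designs with $\sum_k\Delta(D_k)\le c_0\eps^5N$. There is a design $D^\star$ with $\E Z\le\eps N$ such that
\[
\MSE_{D^\star}(\mu)\le(1+\eps)\min_k\MSE_{D_k}(\mu)\qquad\text{for every }\mu\in\reals^N.
\]
For any given pairs, there is also a design $D^{\star\star}$ with $\E Z\le\eps N$ that keeps them and satisfies
\[
\MSE_{D^{\star\star}}(\mu)\le(1+\eps)\min\Big\{\MSE_M(\mu),\ 2\min_k\MSE_{D_k}(\mu)\Big\}\qquad\text{for every }\mu\in\reals^N.
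\]
\end{theorem}

\begin{proof}
Take $L=\lceil16/\eps\rceil$ in Theorem~\ref{thm:convex}(a) or Theorem~\ref{thm:pairs}. Then $\kappa\le1+\eps/8$ and $L+2\le19/\eps$, so $\E Z\le40\cdot19^{3/2}\sqrt{c_0}\,\eps N\le\eps N/8$.

Reweight the design by multiplying the probability of $w$ by $\|w\|^4/\E\|w\|^4$. This removes $w=0$ and preserves the mirror property. It does not increase $\E Z$, since the weight decreases in $Z$. In terms of expectations before reweighting, the new MSE is
\[
\frac{\E(w^\top\mu)^2}{\E\|w\|^4}\le\frac{\E(w^\top\mu)^2}{(1-\eps/8)^2N^2}.
\]
A full design has MSE equal to $\E(a^\top\mu)^2/N^2$, and $(1+\eps/8)^2/(1-\eps/8)^2\le1+\eps$.
\end{proof}

If every subject must take part, the zeros in Theorem~\ref{thm:convex}(a) can be replaced by independent fair signs. The resulting full design has MSE at most $\kappa^2\min_k\MSE_{D_k}(\mu)+N^{-2}\,\E Z\,\max_i\mu_i^2$.

\subsubsection{Degree of Randomness and Arbitrary Designs}\label{sec:random}

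Suppose a full design is specified for every set of $n$ subjects, and $N=Bn$. The \emph{split design} divides the subjects uniformly at random into $B$ blocks of size $n$ and runs the specified designs independently on the blocks. Given the blocks, its deficit can be nearly $N\log2$. The randomness of the blocks restores almost all of the lost entropy.

\begin{lemma}\label{lem:split}
If $B=2^j$, the split design has deficit at most $n\log2+\frac j4\log(2N)$.
\end{lemma}

\begin{proof}
Let $\delta_j$ be the supremum of the deficits of split designs on $2^jn$ subjects, so that $\delta_0\le n\log2$. Let $j\ge1$ and $N=2^jn$. A draw $a$ can be generated by choosing $g\in\{\pm1\}^N$ from BCRD and running split designs independently on the two halves that $g$ defines. Thus
\[
H(g)\ge N\log2-\tfrac12\log(2N),\qquad H(a\mid g)\ge N\log2-2\delta_{j-1}.
\]
Define $a'$ by $a'_i=g_ia_i$. This reverses the signs on one half, so $a'$ has the same distribution as $a$ by the mirror property. The pair $(a,a')$ determines $g$. Therefore
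\[
2H(a)=H(a)+H(a')\ge H(a,a')=H(g)+H(a\mid g).
\]
It follows that $\delta_j\le\delta_{j-1}+\frac14\log(2^{j+1}n)$, and induction finishes the proof.
\end{proof}

Now let the subjects $(x_i,\mu_i)$ be iid from a distribution $P$ with $\E\mu_i^2<\infty$. The covariates $x_i$ may lie in any measurable space. A \emph{rule of size $n$} is a measurable map from $(x_1,\ldots,x_n)$ to a design. Its \emph{risk} $\mathcal R(P)$ is $n$ times its MSE, averaged over the sample. This is the usual scale for comparing experiments of different sizes; for example, coin flipping has risk $\E\mu_i^2$ at every $n$.

\begin{theorem}\label{thm:iid}
Let $0<\eps\le1$. Consider any $K$ rules that produce full designs, with sizes $n_k$ and risks $\mathcal R_k$. Suppose that each $N/n_k$ is a power of two, that $n_k\ge(\log_2N)^2$, and that
\[
n_1+\cdots+n_K\le c_0\eps^5N .
\]
Then there is one rule of size $N$, with $\E Z\le\eps N$ for all covariate values, whose risk satisfies
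\[
\mathcal R(P)\le(1+\eps)\min_k\mathcal R_k(P)\qquad\text{for every }P.
\]
Given any measurable way of pairing the $N$ subjects by their covariates, with matched risk $\mathcal R_M$, there is also a rule with $\E Z\le\eps N$ that keeps the pairs and has risk at most $(1+\eps)\min\{\mathcal R_M(P),\,2\min_k\mathcal R_k(P)\}$ for every $P$.
\end{theorem}

\begin{proof}
Given the covariates, let $D_k$ be the split design for rule $k$. Since $n_k\ge2$, Lemma~\ref{lem:split} gives
\[
\Delta(D_k)\le n_k\log2+\tfrac14(\log_2N-1)(\log_2N+1)\log2\le\tfrac54n_k\log2\le n_k .
\]
So Theorem~\ref{thm:mse} applies for all covariate values. Its hybrids are measurable functions of the parents' probabilities and the pairs, so they define rules.

Given the sample and the blocks, the block assignments of $D_k$ are independent and centered. Each block is an iid sample of size $n_k$. Averaging over the sample therefore gives $\E(a_k^\top\mu)^2=(N/n_k)\,n_k\mathcal R_k(P)$, so $D_k$ has risk $\mathcal R_k(P)$. Now average the inequalities of Theorem~\ref{thm:mse} over the sample.
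\end{proof}

Theorem~\ref{thm:iid} also handles a countable list of procedures, each defined for all even sample sizes. Put $B_k=2^{j_0+k}$ with $2^{-j_0}\le c_0\eps^5$. For large $N$, let $K$ be the last index with $B_K\le\sqrt N$. Drop fewer than $2B_K$ subjects so that the remaining number $N'$ is a multiple of $2B_K$, and use $n_k=N'/B_k$. This gives a single sequence of rules with the following property. For each fixed $k$, uniformly in $P$, its risk is at most $1+\eps+o(1)$ times the risk of procedure $k$ at a sample size $n_k\sim N/B_k$.

\section{Sharpness Results}\label{sec:sharp}

We begin with a fixed set of subjects.

\begin{proposition}\label{prop:fixed}
\begin{enumerate}
\item[(a)] Let $a$ be drawn from a full design $D$. Suppose some design has $w\preceq u$, $w\preceq\kappa a$ and $\E Z\le\delta N$, where $\kappa\ge1$ and $\tau:=2\delta+\kappa-1\le1/2$. Then $\Delta(D)\le Nh(\tau)$.
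\item[(b)] Let $K$ be even and $Km\le N$. There are $K$ full designs, each with deficit $m\log2$, with the following property. If $\E(w^\top\mu)^2$ is at most a finite multiple of $\min_k\E(a_k^\top\mu)^2$ for all $\mu$, then $Z\ge Km=\Delta/\log2$ always. The same holds with MSEs in place of these second moments.
\item[(c)] Every design that keeps a given set of pairs and has $w\ne0$ has, for some $\mu\neq0$, at least twice the MSE of coin flipping.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) By the theorem of \citet{Strassen}, $w\preceq x$ implies that there is a coupling with $\E[x\mid w]=w$. Couple both $\kappa a$ and $u$ with $w$ in this way. The number of entries with $a_i=w_i$ is at least $a^\top w$, whose mean is $\E\|w\|^2/\kappa\ge(1-\delta)N/\kappa$. Likewise, $u_i=w_i$ for at least $(1-\delta)N$ entries on average. So $a$ and $u$ differ in at most $\tau N$ entries on average, and \eqref{eq:switch} applies.

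(b) Take $K/2$ disjoint groups of $m$ pairs. For each group, one parent is uniform subject to equal signs within those pairs, and another is uniform subject to opposite signs. For such a pair $\{r,s\}$, the difference of the two signs vanishes under the first parent and their sum vanishes under the second. The hypothesis forces $w_r-w_s=w_r+w_s=0$.

(c) For such a design $\sum_j(w^\top b_j)^2=2\|w\|^2$. Hence $\sum_j\MSE(b_j)=2\,\E\|w\|^{-2}\ge2/N$. For coin flipping this sum is $1/N$.
\end{proof}

Part (a) and Theorem~\ref{thm:convex} give a characterization. For fixed $K$, there are hybrids with $w\preceq u$, $w\preceq(1+o(1))a_k$ and $\E Z=o(N)$ \emph{if and only if} every parent has deficit $o(N)$. Part (b) shows that for growing $K$ the sum of the deficits is the right quantity in the worst case, and that the order of $\E Z$ in Theorem~\ref{thm:convex}(b) is optimal. Part (c) shows that the factor of two is needed even for a parent with no deficit.

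We turn to iid subjects.

\begin{proposition}\label{prop:iid}
\begin{enumerate}
\item[(a)] For all sufficiently large $n$ and every $K$, there are $K$ full rules of size $n$ such that any rule with $\mathcal R(P)\le2\min_k\mathcal R_k(P)$ for all $P$ has size $N\ge K\lfloor n/16\rfloor/4$.
\item[(b)] For every even $n$, there are two full rules of size $n$ such that any \emph{full} rule with $\mathcal R(P)\le2\min_k\mathcal R_k(P)$ for all $P$ has size $N\ge2^{n-4}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Let $p=\lfloor n/16\rfloor$. Each subject has $K$ independent standard normal vectors $x^1_i,\ldots,x_i^K\in\reals^p$. Rule $k$ minimizes $\|\sum_iw_ix_i^k\|$ over sign vectors and then applies a random overall sign.

A vertex of the polytope $\{z\in[-1,1]^n:\sum_iz_ix_i^k=0\}$ has at most $p$ entries other than $\pm1$. Rounding these independently and without bias shows that the squared minimum is at most $p\max_i\|x_i^k\|^2$. Since $\E\exp(\|x_i^k\|^2/4)=2^{p/2}$, Jensen's inequality gives $\E\max_i\|x_i^k\|^2\le4\log n+2p\log2\le2p$ for large $n$.

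Consider the $Kp$ response models in which $\mu_i$ equals one of the covariates. Averaged over these models, $\min_k\mathcal R_k$ is at most $2p/n\le1/8$.

We may assume $N\le Kp$. Let $X$ be the $Kp\times N$ covariate matrix. Its least singular value has mean at least $\sqrt{Kp}-\sqrt N$, by Gordon's theorem \citep[Theorem 5.32]{Vershynin}. As $\|w\|^2\le N$, the average risk of any rule of size $N$ is
\[
\frac{N}{Kp}\,\E\frac{\|Xw\|^2}{\|w\|^4}\ge\Big(1-\sqrt{N/(Kp)}\Big)^2 .
\]
This is at most $1/4$ only if $N\ge Kp/4$.

(b) Let $x^1_i,x^2_i$ be independent and uniform on $\{1,3\}$. Rule $k$ minimizes $|\sum_iw_ix_i^k|$ over sign vectors and applies a random overall sign. If the number of ones is even, pairing equal values gives zero. If it is odd and at least three, we get zero by setting a 3 against three ones and pairing the rest. If there is exactly one 1, which has probability $n2^{-n}$, the minimum is at most 2. So $\mathcal R_k\le4\cdot2^{-n}$ when $\mu_i=x_i^k$.

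For a full assignment of $N$ subjects put $S_k=\sum_iw_ix_i^k$. With probability $1/2$, the two covariates differ for an odd number of subjects, and then $|S_1-S_2|\ge2$. Thus $\E S_1^2+\E S_2^2\ge\frac12\E(S_1-S_2)^2\ge1$. One of the two response models therefore has risk at least $1/(2N)$. This is at most $8\cdot2^{-n}$ only if $N\ge2^{n-4}$.
\end{proof}

For the two rules in (b), Theorem~\ref{thm:iid} provides a hybrid with $N$ a constant multiple of $n$, for all large $n$. Permission to leave out a small fraction of the subjects thus reduces the required sample size from exponential to linear.

\section{Concluding Remarks}

KAK20 observed that a hybrid of two particular designs can have the strengths of both. We have shown that this is a general phenomenon for designs with the mirror property, once a small fraction of the subjects may be left out. Each parent uses up a share of the available randomness proportional to its entropy deficit, and a hybrid exists when these shares have a small sum. Inference needs no new theory, since the hybrid is a known distribution and the randomization test for an additive effect remains exact.

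The results have several limitations. Step 2 requires a conditional distribution on the cube, which we know how to compute in general only by enumeration. The constants are also far too large for realistic trials, and for this reason we report no simulations. The factor $1+\eps$ multiplies the whole MSE, including noise, so our bounds do not transfer a parent's rate of approach to the efficiency bound. Finally, if treatment effects vary across subjects, leaving some out can change the estimand.

The main open question is which families of parents can be hybridized in polynomial time. We also do not know the best power of $\eps$ in Theorem~\ref{thm:mse}, or whether the iterated logarithm in Theorem~\ref{thm:convex}(b) can be removed. Unequal allocation, more than two arms and sequential enrollment remain to be treated.

\end{document}
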